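# Incremental Facility Location and k-Median with Departures

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incremental clustering algorithm may merge clusters but may never split one. When demands only arrive, Facility Location admits a constant performance ratio under this rule [11]. We determine the optimal ratio when demands also depart. For randomized algorithms, it is $\Theta(\log n/\log\log n)$ in general metrics and $\Theta(\delta/\log\delta)$ in doubling dimension $\delta$. The ratio is constant in Euclidean spaces of fixed dimension and in planar graphs. If demands depart in the order of their arrival, as in a sliding window, a deterministic algorithm achieves a constant ratio in every metric space. We also obtain tight bicriteria bounds for k-Median with departures. The lower bound shows that an expansion property of the algorithm's clusters survives arbitrary merges and a long sequence of random departures.

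## 1 Introduction

Incremental clustering, due to Charikar, Chekuri, Feder and Motwani [6], is meant for applications in which items that have been grouped together must stay together. Fotakis [11] proved that this commitment costs only a constant factor for Facility Location, and also for k-Median if $O(k)$ medians are allowed. These results concern data that only grow. But documents expire and clients leave, and a cluster formed for demands that have since left may be a poor cluster for those that remain. We determine the cost of the commitment in this situation.

In *Incremental Facility Location with departures*, each update is either the arrival of a demand at a point of a metric space or the departure of an earlier demand. A demand is *active* between these two events. The algorithm maintains a partition of the active demands into clusters, subject to one rule:

> Two demands that share a cluster must share a cluster for as long as both are active.

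Each cluster is served by one facility. The facility may be *relocated*, which amounts to opening a new facility and merging the old one with it. A solution costs $f$ per facility plus the distance from each active demand to its facility. *Incremental k-Median with departures* has the same rule, but the number of facilities is limited and only the distances are charged.

An algorithm has *performance ratio* $c$ if, for every sequence fixed in advance and after every update, its expected cost is at most $c$ times the optimal cost for the active demands. The optimal solution is not bound by the rule.

**Comparison to Online and Dynamic Algorithms.** In Online Facility Location [21], facilities and assignments are permanent. The optimal ratio is $\Theta(\log n/\log\log n)$, already on the line [12]. Cygan et al. [10] obtain this ratio with deletions, with $n$ counting only the active demands. When a facility disappears in their model, its demands are reconnected one by one, so its cluster is split. Dynamic algorithms with small update time or recourse [4, 14, 15] also allow the demands of a cluster to be reassigned separately.

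**Previous Work.** For arrivals only, constant ratios were obtained for k-Center in [6] and for the sum of radii with $O(k)$ clusters in [7]. The latter paper also shows that deterministic k-Median algorithms with exactly $k$ clusters have ratio $\Omega(k)$. The closest work to ours is [11]. We follow it in letting one cluster track an optimal center through many distance scales, and in grouping optimal centers into coalitions for the analysis. Moseley, Newman and Pruhs [23] study k-Median with arrivals when merges are forbidden as well.

Coester and Huang [8] impose the no-splitting rule, with departures, on the partitions that underlie a tree embedding. They obtain distortion $O(\log^2 n)$, and $O(\log n)$ in normed spaces of fixed dimension. Tree embeddings of this kind have logarithmic distortion even on the line, so our bounds require a different analysis. We know of no earlier bounds for Facility Location or k-Median under the no-splitting rule with departures.

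**Related Work on Metric Partitions.** Our random partition is Bartal's ball carving [2], in the online form developed in [17, 3, 5]. Estimates of the exponential type in Lemma 1 appear in [19, 22]. Heavy cells are a standard tool in geometric streaming [16, 13], and related tree structures are used for dynamic Facility Location in [14, 15]. The radii in Section 4 are those of Mettu and Plaxton [20], in the counting form of [1].

**Contribution.** We give a randomized algorithm with ratio $O(\delta/\log\delta)$ for demands of doubling dimension at most $\delta$ (Theorem 1). It needs no advance knowledge of $\delta$, of $n$, or of the metric. Its ratio is constant in fixed dimension and $O(\log n/\log\log n)$ in general. A variant has a constant ratio on any given graph that excludes a fixed minor.

We prove a matching lower bound for randomized algorithms (Theorem 2). Thus, in general metrics, departures bring back the ratio that merges removed in [11]. The cause is different from that in [12]. The online lower bound uses many scales in one dimension, whereas ours uses expansion in high dimension.

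For sliding windows, we give a deterministic algorithm with a constant ratio in every metric (Theorem 3). It opens facilities only at arriving demands, as the algorithm of [11] does, so the constant ratio of [11] is the special case in which no demand departs. Theorem 4 extends the tight bounds to k-Median. All our algorithms run in polynomial time. We do not optimize constants.

**Notation.** Demands have unit weight and may share a location. The total number of arrivals is $n$. We write $d$ for the metric, $D(U)$ for the diameter of a set $U$, and $\mathrm{Ball}(p,r)$ for a closed ball. A sequence has doubling dimension at most $\delta$ if the demands in any ball can be covered by $2^\delta$ balls of half the radius. We take $\delta\ge2$. The value $\delta=\max\{2,\log n\}$ is always valid. Logarithms written $\log$ are to base 2.

The *best member* of a set of demands is the member with the least total distance to the set. By the triangle inequality, this total is at most twice that of any point of the metric space.

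## 2 An Incremental Algorithm for Facility Location with Departures

The algorithm IFD (Fig. 1) maintains a random hierarchy of *cells*, a *price* $\varphi$, and a forest of *heavy* cells. Its clusters are determined by the forest.

**Cells.** For each integer $i$, an arriving demand $p$ becomes a *level-$i$ pivot* if it is farther than $2^i/4$ from all earlier level-$i$ pivots. Pivots are kept after they depart. Let $m_i(p)$ be the number of level-$i$ pivots within distance $2^{i+1}$ of $p$ when $p$ arrives, including $p$.

The pivot draws a ball of radius $2^i/4+X$ around itself. Here $X$ is exponential with rate $8\ln(m_i(p)+1)/2^i$, conditioned on $X\le2^i/4$, and all draws are independent. The *level-$i$ label* of a demand is the earliest level-$i$ pivot whose ball contains it. This label is determined when the demand arrives.

A *level-$i$ cell* is a maximal set of demands whose labels agree at every level $j\ge i$. Cells are nested, and a level-$i$ cell has diameter at most $2^i$. All sufficiently high levels have a single label and need not be stored.

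Let $\kappa\ge2$ be the least integer such that $m_i(p)\le2^{4\kappa}$ for all pivots so far. It depends only on the input and never decreases. Covering a ball of radius $2^{i+1}$ by balls of radius $2^i/8$ shows that $\kappa\le\lceil\delta\rceil$. Let $N_i(U)$ be the number of level-$i$ cells that meet $U$. The following lemma is proved in Section A.1.

**Lemma 1.** *Let $\beta=112\kappa$. For every fixed set $U$ of demands with $D(U)\le s\le2^i$, we have $\mathbb E[N_i(U)]\le\exp(\beta s/2^i)$.*

**Clusters of a Forest.** Consider a rooted forest in which each active demand is *attached* to a node and each internal node has one *preferred* child. Following preferred children leads from any node to a leaf. The cluster of a leaf consists of the demands whose nodes lead to it.

Besides attaching new demands and deleting departing ones, we allow three operations:

- Add a leaf, possibly as a new tree.
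- Add a new root above some existing roots.
- Remove a leaf and attach its demands to its parent. A root is removed only if no demand is attached to it.

A node keeps its preferred child until that child is removed. A node that has children but no preferred child chooses one arbitrarily.

**Proposition 1.** *These operations never split a cluster.*

*Proof.* A leaf added below a former leaf inherits its whole cluster. Other additions change no demand's leaf. If a leaf $x$ with parent $y$ is removed, all demands that led to $x$ now lead to the leaf reached from $y$, and the other demands keep their leaves. ∎

**Heavy Cells.** The price $\varphi$ is a power of two. Let $h_i=\varphi/2^i$. A level-$i$ cell is *heavy* if $2^i\le\varphi$ and the cell contains at least $h_i$ active demands. Below level $\log\varphi$, the parent of a heavy cell is heavy. So the heavy cells form a forest, whose roots are the cells of level $\log\varphi$ that contain active demands.

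```
φ ← the least power of two that is at least f·√2;

Arrival of u:
    compute the labels of u and update κ;
    while φ < f·√κ do double_price;
    make u active and add the newly heavy cells, from the top down;
    attach u to the lowest heavy cell that contains it;
Departure of u:
    delete u; prune;

double_price:
    φ ← 2φ;
    add the heavy cells of level log φ as new roots; prune;
prune:
    while some leaf is not heavy do
        remove it and attach its demands to its parent;

After each update, serve each nonempty cluster from its best member.
```
**Fig. 1.** The algorithm IFD.

By Proposition 1, IFD obeys the no-splitting rule. In the rest of this section we bound its cost.

**Theorem 1.** *IFD achieves a performance ratio of $O(\delta/\log\delta)$ on sequences of doubling dimension at most $\delta$. In particular, its ratio is $O(\log n/\log\log n)$ in every metric space.*

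**Preliminaries.** Fix a sequence and consider the moment it ends. Let $F^*$ be a set of $k$ active demands at distinct locations, chosen independently of the algorithm's coins. We call them *centers*. For an active demand $u$, let $c_u$ be its nearest center and let $d_u^*=d(u,c_u)$. Put $\mathrm{Fac}^*=kf$ and $\mathrm{Asg}^*=\sum_u d_u^*$. Restricting the centers to active demands at most doubles the optimal cost. The lemmas below hold for any non-decreasing price that depends only on the input.

Demands move up the forest but never down. The next invariant limits how many can be left at high levels.

**Proposition 2.** *If $X$ is a level-$i$ cell with $2^i\le\varphi$, then fewer than $h_i$ active demands of $X$ are attached at levels above $i$.*

*Proof.* This set of demands gains members only when a new demand of $X$ is attached above $X$ or when $X$ is removed from the forest. At such a moment $X$ is not heavy, so it has fewer than $h_i$ active demands altogether. The threshold $h_i$ never decreases. ∎

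**Coalitions.** The next two lemmas are also used in Section 4. Let $S$ be a finite set of points, and fix a minimum spanning tree of $S$. The *level-$i$ coalitions* are the components formed by the tree edges of length at most $8\cdot2^i$. They become coarser as $i$ grows. Two points of $S$ at distance at most $8\cdot2^i$ lie in the same level-$i$ coalition. For $\gamma\ge1$, the *weight* of a level-$i$ coalition $K$ is

$$a_\gamma(K)=\sum_{\text{tree edges }e\text{ of }K}\min\Big\{1,\frac{\gamma|e|}{8\cdot2^i}\Big\}.$$

A coalition is always considered together with its level.

**Lemma 2.** *(A) The total weight of the coalitions of all levels is at most $(\log\gamma+3)|S|$.*

*(B) If $a_\gamma(K)<1$, then $D(K)\le a_\gamma(K)\cdot8\cdot2^i/\gamma$.*

*(C) If $a_\gamma(K)\ge1$, then $K$ can be partitioned into at most $3a_\gamma(K)$ pieces of diameter less than $8\cdot2^i/\gamma$.*

*Proof.* An edge contributes 1 at no more than $\log\gamma+1$ levels. Its contributions at higher levels sum to at most 2. This gives (A). In (B), no term of the sum is truncated at 1, so the triangle inequality applies.

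For (C), measure the edges by their terms in the sum and take an Euler tour of $K$. It has length $2a_\gamma(K)$. Group the points by the integer part of the time of their first visit. There are at most $2a_\gamma(K)+1$ groups. Two points of a group are joined by a walk of length less than 1, which contains no truncated edge. ∎

Suppose now that $S\supseteq F^*$ is fixed and that each active demand $u$ has a possibly random *target* $t_u\in S$. Call $u$ *outer* if $d(c_u,t_u)\le\gamma d_u^*$. Otherwise call it *inner at level $i$*, where $4\cdot2^i<d(c_u,t_u)\le8\cdot2^i$.

**Lemma 3.** *Let $\gamma\ge2$. Suppose that for every $i$, every fixed set of active demands of diameter at most $24\cdot2^i/\gamma$ contains in expectation at most $Z/2^i$ demands that are inner at level $i$. Then*

$$\mathbb E\sum_u d(u,t_u)\le(\gamma+1)\mathrm{Asg}^*+24Z(\log\gamma+3)|S|.$$

*Proof.* Since $d(u,t_u)\le d_u^*+d(c_u,t_u)$, it suffices to bound the sum of $d(c_u,t_u)$ over the inner demands.

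If $u$ is inner at level $i$, then $d_u^*<8\cdot2^i/\gamma$. Also, $c_u$ and $t_u$ lie in a level-$i$ coalition $K$ of diameter greater than $4\cdot2^i$, so $a_\gamma(K)\ge1$ by Lemma 2.B. Partition every coalition of weight at least 1 as in Lemma 2.C. The demands with $c_u$ in a given piece and $d_u^*<8\cdot2^i/\gamma$ form a fixed set of diameter at most $24\cdot2^i/\gamma$. Those that are inner at level $i$ contribute at most $8Z$ in expectation. So $K$ contributes at most $24Za_\gamma(K)$, and Lemma 2.A completes the proof. ∎

**Facility Cost.** Cell boundaries can cut a heavy group of demands off from its center, and they can do so at many levels. We pay for different levels with different demands, which keeps the number of levels out of the bound.

**Lemma 4.** *The expected number of leaves is $O(k\log\beta+\beta\,\mathrm{Asg}^*/\varphi)$.*

*Proof.* The leaves are disjoint cells, so at most $k$ of them contain a center. A level-$i$ leaf whose active demands all have $d_u^*>2^i/\beta$ contributes at least $\varphi/\beta$ to $\mathrm{Asg}^*$. There are at most $\beta\,\mathrm{Asg}^*/\varphi$ leaves of this kind. We call the remaining leaves *stray*.

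Use the coalitions of $S=F^*$ with $\gamma=8\beta$, and write $a=a_\gamma$. Fix an order of the active demands by non-increasing $d_u^*$. For a level-$i$ coalition $K$, let $A(K)$ list the active demands with $c_u\in K$ in this order. Call $K$ *populated* if $2^i\le\varphi$ and $|A(K)|\ge h_i$. In that case, let $r(K)$ be the value of $d_u^*$ at position $h_i$ of $A(K)$. We claim that

$$\sum_{K\text{ populated}}h_i\,r(K)\le2\,\mathrm{Asg}^*, \tag{1}$$

where $i$ is the level of $K$.

The term of $K$ is at most twice the total $d_u^*$ of the demands at positions in $(h_i/2,h_i]$ of $A(K)$. As $i$ increases, the position of a demand in its coalition's list cannot decrease, while $h_i$ halves. So each demand occupies such a position at no more than one level. This proves (1).

Let $X$ be a stray leaf of level $i$, and let $w$ be its active demand with the least $d_w^*$. Then $d_w^*\le2^i/\beta$. Every active $u\in X$ has $d_u^*\le2\cdot2^i$, and hence $d(c_u,c_w)\le4\cdot2^i$. So all active demands of $X$ lie in $A(K)$ for one level-$i$ coalition $K$. There are at least $h_i$ of them, so $K$ is populated and $d_w^*\le r(K)$. Therefore $X$ meets the fixed set

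$$U(K)=\{u\in A(K):d_u^*\le y\,2^i/\beta\},\qquad y=\min\{1,\beta r(K)/2^i\}.$$

This set contains the centers of $K$, and stray leaves contain no center. So at most $N_i(U(K))-1$ stray leaves belong to $K$.

If $a(K)\ge1$, Lemma 2.C splits $U(K)$ into at most $3a(K)$ sets of diameter at most $3\cdot2^i/\beta$. Lemma 1 then gives $\mathbb E[N_i(U(K))]\le3e^3a(K)$. If $a(K)<1$, then $D(U(K))\le(a(K)+2y)2^i/\beta$, and Lemma 1 gives

$$\mathbb E[N_i(U(K))-1]\le e^{a(K)+2y}-1\le7(a(K)+2y).$$

In both cases, the expected number of stray leaves of $K$ is at most $61a(K)+14\beta h_ir(K)/\varphi$. Summing over $K$ with Lemma 2.A and (1) proves the lemma. ∎

**Assignment Cost.** We compare the facility of each cluster with a center near the cluster's leaf.

**Lemma 5.** *For every $\gamma\ge24$, the expected assignment cost of IFD is at most*

$$2(\gamma+1)\mathrm{Asg}^*+48\,e^{24\beta/\gamma}(\log\gamma+3)\,k\varphi.$$

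*Proof.* For each leaf, pick an active demand $w$ in that cell, and give the target $c_w$ to all demands in the leaf's cluster. The assignment cost of IFD is at most $2\sum_u d(u,t_u)$.

Let $u$ be in this cluster, attached to a level-$j$ cell. That cell contains both $u$ and $w$, so $d(u,w)\le2^j$ and $d_w^*\le d_u^*+2^j$. Hence $d(c_u,t_u)\le2d_u^*+2\cdot2^j$. If $u$ is inner at level $i$, then $2d_u^*<d(c_u,t_u)/2$. It follows that $4\cdot2^i<d(c_u,t_u)<4\cdot2^j$, so $u$ is attached above level $i$.

By Proposition 2, a set $U$ contains at most $h_iN_i(U)$ such demands. By Lemma 1, we can apply Lemma 3 with $S=F^*$ and $Z=\varphi e^{24\beta/\gamma}$. ∎

*The Proof of Theorem 1.* The algorithm maintains $f\sqrt\kappa\le\varphi<2f\sqrt\kappa$. Take $\gamma=96\beta/\ln\kappa$, so that $e^{24\beta/\gamma}=\kappa^{1/4}$. By Lemmas 4 and 5, the expected facility and assignment costs are, respectively,

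$$O(\log\kappa)\,\mathrm{Fac}^*+O(\sqrt\kappa)\,\mathrm{Asg}^*\qquad\text{and}\qquad O(\kappa^{3/4}\log\kappa)\,\mathrm{Fac}^*+O(\kappa/\log\kappa)\,\mathrm{Asg}^*.$$

All four coefficients are $O(\kappa/\log\kappa)$, and $\kappa\le\lceil\delta\rceil$. ∎

Section A.3 replaces Lemma 1 to obtain a constant ratio on graphs that exclude a fixed minor.

## 3 A Matching Lower Bound

We place demands on the edges of an expanding graph and kill its vertices at random. A demand stays as long as one of its endpoints is alive. By expansion, every large set of demands initially touches many vertices. We show that large clusters continue to touch many live vertices, however they are merged. In the end the live vertices are far apart, so these clusters are expensive.

**Theorem 2.** *Every algorithm for Incremental Facility Location with departures has a performance ratio of $\Omega(\log n/\log\log n)$ on sequences with at most $n$ demands, and of $\Omega(\delta/\log\delta)$ on sequences of doubling dimension at most $\delta$. This holds for randomized algorithms that know the metric, even if they are compared with the largest optimal cost attained so far.*

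**The Metric.** Fix an integer $b\ge1$, and let $R$ be a sufficiently large integer. Put

$$N=2^{4R},\quad H=2^{2R},\quad q=4R^{b+6},\quad s=128R^3,\quad k=4RN,\quad\theta=\tfrac12\big(1-\tfrac1{2R}\big).$$

Let $H_j=\theta^jH$. Since $(2\theta)^R\ge1/2$, we have $H_j\ge2^{R-1}\ge qs$ for all $j\le R$. The following standard fact is proved in Section A.2.

**Proposition 3.** *There is a multigraph $G$ with $N$ vertices, $qN/4$ edges and maximum degree at most $q$, in which any $y$ edges have at least $\min\{y/4,H\}$ distinct endpoints.*

Take $R2^R$ disjoint copies of $G$ with edges of length 1, and add a midpoint to every edge. Use the shortest-path metric, truncated at $R$. The space has at most $2^{6R}$ points. Each midpoint will receive one demand.

**The Sequence.** The procedure $\mathrm{Build}(j)$ produces a *batch of rank $j$*.

- $\mathrm{Build}(0)$ takes a fresh copy of $G$. Its vertices become *live* and its demands arrive.
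- For $j\ge1$, $\mathrm{Build}(j)$ runs $\mathrm{Build}(j-1)$ twice and unites the two batches, called its *children*. It then *thins* the union by killing each live vertex independently with probability $1/2$. Demands with no live endpoint depart.

The adversary runs $\mathrm{Build}(R)$ a total of $R$ times, without regard to the algorithm. Call the outcome of its coins *regular* if every batch has at most $2N$ live vertices when it is completed. Each of these counts is binomial with mean $N$. So an outcome is irregular with probability at most $R2^{R+1}e^{-N/3}$.

At any moment there are at most $R-1$ batches from earlier runs of $\mathrm{Build}(R)$ and at most $R+1$ batches in the current run. Here we count two children separately, with their former live vertices, until their thinning is complete. On a regular outcome, there are therefore always at most $k$ vertices that serve every active demand at distance $1/2$. The assignment cost of this solution is at most $kq/2$.

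**Lemma 6.** *Suppose that on every regular outcome and after every update, an incremental algorithm has at most $R^bk$ clusters in expectation. Then on some regular outcome, its final expected assignment cost is $\Omega(kqR/\log R)$. The hidden constant depends only on $b$.*

**Masses.** When a batch is completed, its *parts* are the nonempty intersections of its active demands with the algorithm's clusters. We give each part $P$ a *mass* $\mu(P)$ in two steps.

First we define a provisional mass. At rank 0 it is $|P|/4$. At higher ranks, the no-splitting rule ensures that the surviving demands of any part $Q$ of a child lie in a single part of the new batch. The provisional mass of $P$ is $\theta\sum_Q\mu(Q)$, summed over the parts $Q$ of the children that have a survivor in $P$.

Then we let $\mu(P)$ be the provisional mass if that is at least $s$, and 0 otherwise. The mass of a family of parts is the sum of their masses.

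Let $\deg(P)$ count the pairs consisting of a demand of $P$ and a live endpoint of that demand. A batch of rank $j$ is *mixed* if, when it is completed,

1. every family $\mathcal P$ of its parts has at least $\min\{\mu(\mathcal P),H_j\}$ distinct live endpoints, and
2. every part $P$ has $\deg(P)\ge\mu(P)$.

By Proposition 3, every batch of rank 0 is mixed. Merges cannot destroy the first condition, because it already covers all unions of parts.

**Lemma 7.** *Condition on any history before a thinning in which both children are mixed. With probability at least $1-3\cdot32^{-R}$, the new batch is mixed and every part of positive mass in the children has a survivor.*

*Proof.* Suppose that live vertices carry non-negative weights, each at most $z$, with total $x$. By Hoeffding's inequality,

$$\Pr[\text{the surviving weight is less than }\theta x]\le\exp\big(-x/(8R^2z)\big). \tag{2}$$

Let the children have rank $j$, and let $\mathcal Q$ be the set of their parts of positive mass. Then $|\mathcal Q|\le2^{6R}$. The children have disjoint vertex sets, so condition 1 holds for all subfamilies of $\mathcal Q$.

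A subfamily of $t\le\lceil H_j/s\rceil$ parts has at least $\min\{ts,H_j\}\ge ts/2$ live endpoints. By (2) with $z=1$, it retains a $\theta$ fraction of them except with probability $e^{-8Rt}$. The total failure probability over these subfamilies is at most

$$\sum_{t\ge1}(2^{6R}e^{-8R})^t\le2\cdot32^{-R}.$$

Assume that none of them fails. Any larger subfamily contains one of size $\lceil H_j/s\rceil$, whose mass is at least $H_j$. So every subfamily $\mathcal Q'$ retains at least $\min\{\theta\mu(\mathcal Q'),H_{j+1}\}$ live endpoints. A demand with a surviving endpoint remains active. Hence every part in $\mathcal Q$ has a survivor, and the new batch satisfies condition 1.

For condition 2, it suffices that each $Q\in\mathcal Q$ retains degree at least $\theta\mu(Q)$, since degrees add over disjoint parts. If $\mu(Q)\le H_j$, this follows from the number of its surviving endpoints. Otherwise $\deg(Q)\ge\mu(Q)>qs$, and (2) with $z=q$ bounds the failure probability by $e^{-16R}$. A union bound over $\mathcal Q$ adds at most $32^{-R}$. ∎

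*The Proof of Lemma 6.* Let $L=\lfloor R/\log q\rfloor-1$. A ball of radius $L$ around a vertex contains at most $q^{L+1}\le2^R$ vertices. Each vertex is live at the end independently with probability $2^{-R}$. So the ball contains $s/2$ or more live vertices at the end with probability at most $1/(s/2)!$.

Let $\mathcal E$ be the event that this happens for no such ball, that the outcome is regular, and that the conclusion of Lemma 7 holds at every thinning. There are fewer than $R2^{R+1}$ batches, so $\Pr[\mathcal E]\ge1/2$.

We first show that much of the mass reaches the end. Let $\pi_B$ be the number of parts of a batch $B$. Irregular outcomes contribute less than 1 to its expectation, so $\mathbb E[\pi_B]\le2R^bk$. Setting small masses to zero removes at most $s\pi_B$ mass from $B$. On $\mathcal E$, the total mass $M$ of the $R$ final batches therefore satisfies

$$M\ge R(2\theta)^R\,\frac{qN}{16}-Y\ge\frac{kq}{128}-Y,\qquad\text{where }Y=s\sum_B\theta^{R-\mathrm{rank}(B)}\pi_B.$$

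There are $R2^{R-j}$ batches of rank $j$. Hence $\mathbb E[Y]\le sR(R+1)\cdot2R^bk\le128kq/R$. Since $Y\ge0$, we obtain $\mathbb E[M\mathbf 1_{\mathcal E}]\ge kq/512$.

We next show that mass forces assignment cost on $\mathcal E$. Let $P$ be a part of a final batch with mass $\mu\ge s$, and let $w$ be the facility serving it. Call a live vertex *far* if its distance from $w$ exceeds $L/2$. The live vertices that are not far are pairwise within distance $L$, so there are fewer than $s/2$ of them.

If $\mu\le H_R$, then $P$ has at least $\mu-s/2\ge\mu/2$ far endpoints. If $\mu>H_R$, then at least $\mu-qs/2\ge\mu/2$ of the pairs counted by $\deg(P)$ have a far endpoint. In either case, at least $\mu/4$ demands of $P$ are at distance at least $(L-1)/2$ from $w$.

So on $\mathcal E$ the assignment cost is at least $M(L-1)/8$. Since $\mathcal E$ implies regularity, some regular outcome has expected assignment cost at least $kq(L-1)/4096$. ∎

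*The Proof of Theorem 2.* Take $b=1$ and $f=q$. On a regular outcome, the optimal cost never exceeds $3kq/2$. An algorithm of ratio $c\le R/2$ then has at most $Rk$ clusters in expectation, and Lemma 6 gives $c=\Omega(R/\log R)$. The sequence has at most $2^{6R}$ demands and doubling dimension at most $6R$. Choose $R=\lfloor(\log n)/6\rfloor$ or $R=\lfloor\delta/6\rfloor$. ∎

## 4 An Incremental Algorithm for Sliding Windows

We now assume that the departing demand is always the oldest active one. Arrivals and departures may be interleaved arbitrarily, and departure times are not announced.

**Theorem 3.** *If demands depart in the order of their arrival, a deterministic algorithm achieves a constant performance ratio in every metric space. It opens a facility only when a demand arrives, at the location of that demand. Otherwise it only merges facilities and closes facilities that serve no demand.*

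As in the implementation of a queue by two stacks, we divide the active demands into an *open block*, which receives the arrivals, and an older *closed block*. When a demand of the open block is to depart, the closed block is already empty. We then close the open block and start a new one.

Each block thus first grows, and then shrinks in an order that is known when it is closed. We cluster the two blocks separately, which loses a factor of at most 2. Let $A$ denote the active demands of one block. Let $F^*$ be an optimal solution for $A$, with $k$, $c_u$, $d_u^*$ and $\mathrm{Asg}^*$ defined as before. The centers need not be demands here. We scale the metric so that $f=1$.

**Skeletons.** For a point $p$, define

$$r_A(p)=\min\{r>0:r\cdot|\mathrm{Ball}(p,r)\cap A|\ge1\},\qquad r_\emptyset(p)=\infty.$$

This radius is 1-Lipschitz in $p$ and cannot increase when $A$ grows. It is at least $1/|A|$, and it is at most 1 if $p\in A$.

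Let $\rho_j=16^j$. A *skeleton* for $A$ is a finite forest whose nodes are pairs $(p,j)$ of a point and a *scale* $j\le2$. Roots have scale 2, and the parent of a scale-$j$ node has scale $j+1$. We require:

- (S1) Every node $(p,j)$ has $r_A(p)\le\rho_j$.
- (S2) Distinct nodes of scale $j$ are more than $5\rho_j$ apart.
- (S3) A node of scale $j$ is within $5\rho_j$ of each of its children.

By (S3), a node of scale $j$ is within $\frac{16}3\rho_j$ of all its descendants. The algorithm uses the clusters of a skeleton, as defined in Section 2, and keeps one facility per leaf.

**The Open Block.** The procedure $\mathrm{place}(u,j)$ returns a scale-$j$ node within $5\rho_j$ of $u$ if there is one. Otherwise it creates and returns the node $(u,j)$, with parent $\mathrm{place}(u,j+1)$ if $j<2$.

When $u$ arrives, we add it to $A$, find the least $j$ with $r_A(u)\le\rho_j$, and attach $u$ to $\mathrm{place}(u,j)$. Any new nodes form a chain located at $u$. If there are any, we open a facility at $u$ for the new leaf. If the chain hangs from a former leaf, we merge that leaf's facility into the new one. Radii only decrease, so the forest remains a skeleton. By Proposition 1, no cluster is split.

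**The Closed Block.** When the block is closed, we build a new forest on the multiset $W$ of its facilities. For $p\in W$, let $\tau_j(p)\ge0$ be the number of departures from the block after which $r_A(p)$ first exceeds $\rho_j$. This number can be computed from the order of departure, and it is non-decreasing in $j$.

Let $j_0$ be the largest scale with $\rho_{j_0}<1/|A|$, and put $W_{j_0}=W$. For $j=j_0+1,\dots,2$, start with $W_j$ empty and scan the points $p$ of $W_{j-1}$ in order of non-increasing $\tau_j$. If $W_j$ already contains a point $p'$ within $5\rho_j$ of $p$, make $(p',j)$ the parent of $(p,j-1)$. Otherwise, add $p$ to $W_j$ and use $p'=p$. In both cases,

$$\tau_j(p')\ge\tau_j(p)\ge\tau_{j-1}(p). \tag{3}$$

The leaves of this forest are the nodes $(w,j_0)$ with $w\in W$. Each receives the facility $w$ and its demands, so the clusters are unchanged.

From this moment on, we remove each node $(p,j)$ as soon as $r_A(p)>\rho_j$, lower scales first. In particular, the nodes of scale $j_0$ are removed at once. By (3), each node is a leaf when it is removed. The remaining forest is a skeleton.

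If the parent of a removed leaf becomes a leaf, it inherits the facility. Otherwise, the facility is merged into that of the leaf reached from the parent. If the removed leaf is a root, its facility is closed. Lemma 9 shows that it serves no demand at that time.

**Facility Cost.**

**Lemma 8.** *A skeleton for $A$ has at most $19(k+2\mathrm{Asg}^*)$ leaves.*

*Proof.* Call a node $(p,j)$ *remote* if $d(p,F^*)>2\rho_j$. By (S1), its ball of radius $\rho_j$ contains at least $1/\rho_j$ demands of $A$, and each has $d_u^*>\rho_j$. Charge $\rho_j$ to each of them. The balls of one scale are disjoint, so a demand $u$ is charged at most $2d_u^*$ over all scales. Hence there are at most $2\mathrm{Asg}^*$ remote nodes.

Let $S$ consist of $F^*$ and the locations of the remote nodes. For each node $x$ of scale $j$, choose a point $\sigma(x)\in S$ within $2\rho_j$ of it. By (S2), the points chosen for distinct nodes of scale $j$ are more than $\rho_j$ apart.

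For each point of $S$, set aside the leaf of lowest scale mapped to it, if any. For every other leaf $x$, say of scale $j$, there is a leaf $y$ of lower scale with $\sigma(y)=\sigma(x)$. The scale-$j$ ancestor $z$ of $y$ differs from $x$, and

$$\rho_j<d(\sigma(x),\sigma(z))\le2\rho_{j-1}+\tfrac{16}3\rho_j+2\rho_j<8\rho_j.$$

Since $\rho_j=2^{4j}$, both points lie in one level-$4j$ coalition $K$ of $S$. By Lemma 2.B, $a_8(K)\ge1$. By Lemma 2.C, at most $3a_8(K)$ nodes of scale $j$ are mapped into $K$. By Lemma 2.A, there are at most $18|S|$ such leaves $x$ in total. ∎

**Assignment Cost.** For $u\in A$, let $\lambda_u\le1$ be the largest value that $r_A(u)$ has taken since $u$ was added to $A$.

**Lemma 9.** *No root is removed while a demand is attached to it. Every $u\in A$ is within $C\lambda_u$ of its facility, where $C=2^{16}$.*

*Proof.* In the open block, a demand attached at scale $j$ has $\rho_j<16\lambda_u$. Its facility is within distance $(5+\frac{16}3)\rho_j\le166\lambda_u$.

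In the closed block, let $w$ be the facility that served $u$ at closing time. Then $d(u,w)\le166\lambda_u$, so $r_A(w)\le167\lambda_u$ for as long as $u$ is active. We claim that once the scale-$j$ ancestor of $(w,j_0)$ is due for removal,

$$r_A(w)>\tfrac23\rho_j. \tag{4}$$

This is immediate for $j=j_0$. For $j>j_0$, let $(p,j-1)$ be the ancestor one scale lower. By (3), $r_A(p)>\rho_j$. Since $d(w,p)\le\frac{16}3\rho_{j-1}=\rho_j/3$, the Lipschitz property gives (4).

Since $\frac23\rho_2>167$, the root above $(w,j_0)$ remains while $u$ is active. If $u$ is attached at scale $j$, then (4) at scale $j-1$ gives $\rho_j<24r_A(w)$. Both $w$ and the current facility of $u$ were descendants of $u$'s node when the forest was built. Their distance is therefore at most $\frac{32}3\rho_j\le256\cdot167\lambda_u$. Adding $d(u,w)$ proves the bound. ∎

**Proposition 4.** *A set $U\subseteq A$ of diameter at most $r$ has fewer than $1/r$ members with $\lambda_u>r$.*

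*Proof.* For each such member $u$, choose a moment since its arrival at which $r_A(u)>r$. Consider the latest of these moments, chosen for a demand $v$. All the members in question were in $A$ at that moment, and they lie in $\mathrm{Ball}(v,r)$. Since $r_A(v)>r$, there are fewer than $1/r$ of them. ∎

*The Proof of Theorem 3.* Let $F$ be the block's set of facilities. Lemma 8 gives $|F|=O(k+\mathrm{Asg}^*)$. Apply Lemma 3 with $S=F^*\cup F$, with $\gamma=12C$, and with $t_u$ the facility of $u$.

A demand that is inner at level $i$ has $d(u,t_u)>d(c_u,t_u)/2>2^{i+1}$. By Lemma 9, it has $\lambda_u>2^{i+1}/C=24\cdot2^i/\gamma$. By Proposition 4, the hypothesis of Lemma 3 holds with $Z=C/2$. The assignment cost is therefore $O(\mathrm{Asg}^*+|S|)=O(k+\mathrm{Asg}^*)$. ∎

## 5 An Incremental Algorithm for k-Median with Departures

For $k\ge2$, no bounded number of medians gives a finite ratio against the current optimum. If an algorithm uses at most $m$ medians in expectation, present $m+1$ distinct points. Some pair shares a cluster with positive probability. When all other points depart, the optimum drops to 0.

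As in dynamic bin packing [9], we therefore compare with the *peak optimum* $\mathrm{OPT}_{\max}$, the largest optimal k-Median cost attained so far.

**Theorem 4.** *(A) On sequences of doubling dimension at most $\delta$, a randomized incremental algorithm maintains $O(k\sqrt\delta)$ medians and cost $O(\delta/\log\delta)\,\mathrm{OPT}_{\max}$, both in expectation. In fixed dimension, this is a constant ratio with $O(k)$ medians.*

*(B) For every fixed $c$ and every sufficiently large $\delta$, there is a $k$ for which every incremental algorithm with at most $k\delta^c$ medians in expectation has ratio $\Omega(\delta/\log\delta)$ against $\mathrm{OPT}_{\max}$ on such sequences.*

*Proof.* After each update, run a deterministic constant-factor approximation algorithm for k-Median [20] on the active demands. Let $\Lambda$ be the largest cost returned so far. Then $\mathrm{OPT}_{\max}\le\Lambda\le O(\mathrm{OPT}_{\max})$.

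While $\Lambda=0$, keep one cluster for each occupied location. Afterwards, run IFD with $\varphi$ equal to the least power of two that is at least $\sqrt\kappa\,\Lambda/k$. To start it, attach every active demand to its lowest heavy cell. This splits no cluster, because demands at the same location have the same labels. It also establishes the invariant of Proposition 2.

The price depends only on the input and never decreases. There is always a set $F^*$ of at most $k$ active demands with $\mathrm{Asg}^*\le2\Lambda$. Lemma 4 gives $O(k\sqrt\kappa)$ medians. Lemma 5, with $\gamma$ as in Theorem 1, gives cost $O(\kappa/\log\kappa)\Lambda$. This proves (A).

For (B), apply Lemma 6 with $R=\lfloor\delta/6\rfloor$ and a positive integer $b>c$. On regular outcomes, $\mathrm{OPT}_{\max}\le kq/2$. ∎

## 6 Open Problems

We do not know whether the ratio of Theorem 1 can be achieved deterministically, or with facilities opened only at arriving demands. Our bound for general metrics counts all arrivals, and it would be useful to replace $n$ by the largest number of simultaneously active demands. Between Theorems 2 and 3 lies the case where each demand announces an arbitrary departure time on arrival. Does that information suffice for a constant ratio? Finally, Theorem 4 leaves open the best ratio with $O(k)$ medians when the dimension is unbounded.

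## A Appendix

### A.1 The Proof of Lemma 1

We first count the level-$i$ labels on a nonempty set $U$. Every rate used at this level is at most $8\ln(2^{4\kappa}+1)/2^i\le\nu$, where $\nu=28\kappa/2^i$.

Let $p_1,p_2,\dots$ be the level-$i$ pivots within distance $2^i/2$ of $U$, in order of arrival. No other pivot's ball can meet $U$. These pivots are pairwise within distance $2^{i+1}$, so $m_i(p_j)\ge j$.

Let $X_j$ be the variable drawn by $p_j$, with rate $\nu_j$, and put $x_j=d(p_j,U)-2^i/4$. Say that $p_j$ *covers* if $X_j\ge x_j+s$, and that it *cuts* if $x_j\le X_j<x_j+s$. The ball of a covering pivot contains $U$. The ball of a pivot that neither covers nor cuts misses $U$. So the number of labels on $U$ is at most one plus the number of cutting pivots that are not preceded by a covering one.

Put $\eta_j=(m_i(p_j)+1)^{-2}$ and $\eta'_j=\eta_j/(1-\eta_j)$. Then $\sum_j\eta'_j\le\sum_{j\ge1}\frac1{j(j+2)}<1$. Writing $\bar x$ for the point of $[0,2^i/4]$ nearest to $x$, we have

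$$\Pr[X_j\ge x]+\eta'_j=\frac{e^{-\nu_j\bar x}}{1-\eta_j}.$$

Comparing this at $x_j$ and $x_j+s$ gives

$$\Pr[p_j\text{ cuts}]\le(e^{\nu s}-1)\big(\Pr[p_j\text{ covers}]+\eta'_j\big).$$

Multiply by the probability that no earlier pivot covers, and sum over $j$. The draws are independent, and the probabilities of being the first covering pivot sum to at most 1. So the expected number of labels is at most $1+2(e^{\nu s}-1)\le e^{2\nu s}$.

Now condition on all higher levels, and apply this bound to the intersection of $U$ with each level-$(i+1)$ cell. We obtain

$$\mathbb E[N_i(U)]\le e^{56\kappa s/2^i}\,\mathbb E[N_{i+1}(U)].$$

Since $N_j(U)=1$ for all sufficiently large $j$, iterating gives $\mathbb E[N_i(U)]\le e^{112\kappa s/2^i}$. ∎

### A.2 The Proof of Proposition 3

Choose $qN/4$ edges independently, each joining a uniformly random pair of distinct vertices. Every degree is binomial with mean $q/2$, so some degree exceeds $q$ with probability at most $Ne^{-q/6}=o(1)$. The probability that some nonempty set of $x\le H$ vertices spans at least $4x$ edges is at most

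$$\sum_{x=1}^{H}\binom Nx\binom{qN/4}{4x}\Big(\frac xN\Big)^{8x}\le\sum_{x=1}^H\Big(q^4\Big(\frac xN\Big)^3\Big)^x=o(1).$$

Take a graph for which neither event occurs. If $y$ of its edges have $x\le H$ distinct endpoints, then $y\le4x$. ∎

### A.3 Graphs with an Excluded Minor

**Corollary 1.** *For every fixed $r$, Incremental Facility Location with departures admits a constant performance ratio on the shortest-path metric of any given finite weighted graph with no $K_r$ minor.*

*Proof.* We use the following result [18, 24]. There is a constant $\alpha=\alpha(r)\ge1$ such that, for every $\Delta>0$, the metric has a random partition into sets of diameter at most $\Delta$ in which each $\mathrm{Ball}(p,\Delta/\alpha)$ lies in one set with probability at least $1/2$.

For level $i$, put $\Delta=2^i$. In independent rounds, draw such a partition and a threshold uniform in $[\Delta/(4\alpha),\Delta/(2\alpha)]$. The *depth* of a point is its distance from the complement of its set, which is a 1-Lipschitz function. A round *captures* the points whose depth exceeds the threshold. Label each point by the first round that captures it and its set in that round.

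Let $D(U)\le s\le\Delta/(4\alpha)$. The points of $U$ captured in one round lie in a single set. A round captures all of $U$ with probability at least $1/2$. It captures a nonempty proper subset with probability at most $4\alpha s/\Delta$. So $U$ receives at most $1+8\alpha s/\Delta$ labels in expectation.

Draw the levels independently and define cells as before. As in Section A.1, the bound of Lemma 1 holds with $\beta=16\alpha$ for all $s\le4\cdot2^i/\beta$. Lemma 4, and Lemma 5 with $\gamma=8\beta$, use it only for $s\le3\cdot2^i/\beta$. With a fixed price $\varphi\in[f,2f)$, they give a performance ratio of $O(\alpha)$. ∎
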